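\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tL}{\widetilde L}
\newcommand{\faug}{\hat f^{(aug)}_\lambda}
\newcommand{\fadv}{\hat f^{(adv)}_\lambda}

\title{A Short Proof of the Limiting Formula for\\ Adversarial and Augmented Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training and noise injection both fit a model to perturbed inputs. For kernel ridge regression, Zhang and Li gave a formula that approximates the two estimators when the perturbation is small. This paper gives a short, self-contained proof of that formula with all of its error rates. The proof rests on one triangle inequality for the values of the loss. It inverts no block matrix and never locates a worst-case perturbation. It also weakens the rank condition used in the original argument and improves one error term from $\eps$ to $\eps^2$. The printed statement needs three corrections: a sign, a nondegeneracy condition that the original proof uses implicitly, and a lower limit on the regularization parameter in its second part. We show that the statement is false if any of these is omitted.
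\end{abstract}

\section{Introduction}
A common way to make a regression model robust is to train it on perturbed inputs, chosen either at random or by an adversary. Zhang and Li \cite{ZL} studied both methods in a reproducing kernel Hilbert space (RKHS), with perturbation size $\eps$ and ridge parameter $\lambda$. Their main result \cite[Theorems 1 and 2]{ZL} says that each estimator is close to the ordinary ridge estimator plus an explicit correction governed by $\lambda/\eps^2$. The correction flattens the fitted function at the data points, and it is the basis of their account of robust overfitting.

Their proof treats the two methods separately, each through an auxiliary estimator. For augmentation it uses two block matrix inversions and a Lipschitz estimate for the regularized pseudoinverse. For adversarial training it differentiates through the inner maximum and estimates how far the worst perturbation moves under linearization. None of these steps is needed. The contributions of this paper are:
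\begin{itemize}
\item Proving both theorems from a single estimate on the values of the loss. We compare the estimator with a few explicit competitors and find that it almost solves the two linear equations that define the limit.
\item Obtaining the limiting formula for any data that can be interpolated, with a smaller error for the augmented estimator.
\item Identifying the corrections that the printed statement requires, and proving that they are necessary.
\end{itemize}

\subsection{Existing works}
This section lists the sources of the ideas that we use. We know of no proof of the limiting formula other than the one in \cite{ZL}. From that paper we keep the linearized loss, the splitting of the space along the span of the data, and the comparison with the ridgeless limit.

\textbf{Data augmentation.} The expansion of the noisy squared loss into a residual term and a gradient penalty is classical; see Bishop \cite{Bishop} and An \cite{An}. Those works compare objective functions, while the question here is the distance between minimizers as the strong convexity constant $\lambda$ tends to zero.

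\textbf{Adversarial training.} For linear models the inner maximum has a closed form \cite{JSH}, \cite[Proposition 1]{RZBS}, and its kink at zero residual forces interpolation when the attack is small \cite[Theorem 1]{RZBS}. The same mechanism appears in \cite{ZL} and in the last step of our proof. Later work on nonparametric models studies perturbations in feature space \cite{RVZSB} and rates for the adversarial risk \cite{Hou,PY}.

\textbf{Stability of convex problems.} Uniform closeness of convex functions controls their subdifferentials with the loss of a square root; see \cite{AW,BCLP} for this theory. This principle suggests our step of length $\sqrt\eps$. No result from any of these papers is used in our proofs.

\subsection{Outline of the paper}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states the theorems and compares them with \cite{ZL}. Section~\ref{sec:cases} presents the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:proof}.

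\section{Background}\label{sec:background}
Fix data $(x_i,y_i)\in\R^p\times\R$, $1\le i\le n$, and an RKHS $\HH$ with a continuous kernel $K$, so that $f(x)=\ip{f}{K_x}$. We write $\|\cdot\|$ for the norm of $\HH$ and $|\cdot|$ for the Euclidean norm. The standard, augmented and adversarial losses are
\begin{gather*}
\rho(f)^2=\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2,\\
L^{(aug)}(f)=\frac1n\sum_{i=1}^n\E\big(y_i-f(x_i+\eps u)\big)^2,\qquad
L^{(adv)}(f)=\frac1n\sum_{i=1}^n\max_{|u|\le1}\big(y_i-f(x_i+\eps u)\big)^2.
\end{gather*}
In $L^{(aug)}$, the random vector $u$ has a fixed law with $\E u=0$. Each loss is convex and continuous, so adding $\lambda\|f\|^2$ with $\lambda>0$ gives unique minimizers $\hat f_\lambda$, $\faug$ and $\fadv$. For $\lambda=0$ we take the minimizer of least norm, when a minimizer exists.

\textbf{Assumptions.} As in \cite{ZL}, there are linear maps $T_i:\R^p\to\HH$ such that
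\begin{equation}\label{eq:taylor}
\|K_{x_i+\delta}-K_{x_i}-T_i\delta\|\le C|\delta|^2\qquad\text{for small }\delta.
\end{equation}
Thus $\nabla f(x_i)=T_i^*f$. The noise $u$ is bounded. Alternatively, it is enough that $\E|u|^4<\infty$ and that \eqref{eq:taylor} holds for all $\delta$, which is automatic if $K$ is bounded. Finally, some function in $\HH$ interpolates the data, so that $\hat f_0(x_i)=y_i$.

\textbf{Notations.} Let $P$ be the orthogonal projector onto the span of the $K_{x_i}$, and let $Q=I-P$. Let $V$ be the span of the $K_{x_i}$ and the ranges of the $T_i$, with orthogonal projector $P_V$. Put $M=\E uu^T$ for augmentation and $M=I$ for adversarial training, and define
\[
Sf=\frac1n\sum_{i=1}^n f(x_i)K_{x_i},\qquad \Sigma=\frac1n\sum_{i=1}^nT_iMT_i^*.
\]
The positive constants $C$, $c$, $\eps_0$, and those in $O(\cdot)$, depend only on the kernel, the data and the law of $u$. We always take $0<\eps\le\eps_0\le1/2$.

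The operator $S=PSP$ is positive definite on the finite-dimensional range of $P$. Moreover $\rho(f)^2=\ip{f-\hat f_0}{S(f-\hat f_0)}$ and $(S+\lambda)\hat f_\lambda=S\hat f_0$. Hence
\begin{equation}\label{eq:ridge}
c\rho(f)\le\|Pf-\hat f_0\|\le C\rho(f),\qquad \|\hat f_\lambda\|\le\|\hat f_0\|,\qquad \|\hat f_\lambda-\hat f_0\|\le C\lambda .
\end{equation}

\section{Main result}\label{sec:main}
This section states that both estimators are approximated by
\begin{equation}\label{eq:g}
g_\lambda=\hat f_\lambda-\Big(Q\Sigma Q+\frac{\lambda}{\eps^2}I\Big)^{-1}Q\Sigma\hat f_\lambda ,
\end{equation}
each with its own $M$. The range of $Q\Sigma$ lies in that of $Q\Sigma^{1/2}$, which equals the finite-dimensional range of $Q\Sigma Q$. The inverse is taken on this range, so \eqref{eq:g} also makes sense for $\lambda=0$. Directly from the definition, $g_\lambda\in V$ and
\begin{equation}\label{eq:two}
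Pg_\lambda=\hat f_\lambda,\qquad Q(\eps^2\Sigma+\lambda)g_\lambda=0 .
\end{equation}
In particular, $g_0$ minimizes the gradient penalty $\ip{f}{\Sigma f}$ among interpolants. We denote the minimum by
\[
\sigma^2=\ip{g_0}{\Sigma g_0},\qquad\sigma\ge0.
\]

The proof in \cite{ZL} uses the following \emph{rank condition}: $\dim V=n(p+1)$ and $M$ is invertible. Under it, values and gradients at the data points can be prescribed freely. The data can then be interpolated, and $\sigma=0$.

\subsection{The estimator with data augmentation}
\begin{thm}[Augmented estimator]\label{thm:aug}
There is $\eps_0>0$ such that the following hold for $\eps\le\eps_0$.

(a) For every $\lambda>0$,
\[
\|\faug-g_\lambda\|\le C(\eps^3/\lambda+\eps^2).
\]

(b) Let $M$ be invertible. For every $\lambda\ge\eps^4+\sigma\eps^3$,
\begin{equation}\label{eq:b}
\|P_V\faug-g_0\|\le C\sqrt{\eps^2+\lambda/\eps^2}.
\end{equation}
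If $\sigma=0$, then \eqref{eq:b} holds for every $\lambda\ge0$ with $C(1+\|\faug\|)$ in place of $C$.
\end{thm}

\textbf{Outline of the proof.} Comparing the estimator with $g_0$ gives (b) and bounds its norm. For (a), we project the stationarity equation by $P$ and by $Q$, and obtain the two equations \eqref{eq:two} up to small errors.

\subsection{The adversarial estimator}
\begin{thm}[Adversarial estimator]\label{thm:adv}
There are $\eps_0,c>0$ such that the following hold for $\eps\le\eps_0$.

(a) Let $0<\lambda\le c\eps$. If $\lambda\le\eps^{3/2}$, or if $\nabla\hat f_0(x_i)\ne0$ for all $i$, then
\begin{equation}\label{eq:adv}
\|\fadv-g_\lambda\|\le C(\eps^{5/2}/\lambda+\lambda).
\end{equation}
In the remaining case, $\|\fadv-g_\lambda\|\le C\eps$.

(b) Theorem~\ref{thm:aug}(b) holds with $\fadv$ in place of $\faug$.
\end{thm}

\textbf{Outline of the proof.} Part (b) and the norm bound are proved together with their counterparts in Theorem~\ref{thm:aug}. For (a), we obtain \eqref{eq:two} approximately from two competitors. The first corrects the fitted values to $y_i$. The second keeps the fitted values and moves a distance $\sqrt\eps$.

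\subsection{Discussion}
\textbf{Comparison with the printed statement.} The error rates above are those of \cite{ZL}, except that Theorem~\ref{thm:aug}(a) has $\eps^2$ in place of $\eps$. (The superscript $(aug)$ in \cite[Theorem 2(b)]{ZL} is read as $(adv)$, and the function $g'_\lambda$ there corresponds to $M=I$.) Under the rank condition we make three corrections, and each is forced.
\begin{enumerate}
\item The formula \eqref{eq:g} is printed in \cite{ZL} with a plus sign, although the perturbation lemma there produces a minus sign. If $Q\Sigma\hat f_0\neq0$ and $\lambda=\eps^2$, the two versions stay a positive distance apart as $\eps\to0$. Parts (a) therefore rule out the plus sign.
\item The bound \eqref{eq:adv} is printed without a condition on the gradients, although its proof takes them to be of order one. Proposition~\ref{prop:flat} shows that it can fail when one gradient vanishes, and that the replacement $C\eps$ is then attained.
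\item Parts (b) are printed for all $\lambda\le c\eps^2$. Their proof applies to the true loss a lower bound that in general holds only for the linearized loss. Proposition~\ref{prop:small} shows that our range $\lambda\ge\eps^4$ cannot be extended to any $\lambda=o(\eps^4)$.
\end{enumerate}

\textbf{The ridgeless case.} Parts (b) do hold down to $\lambda=0$ if the perturbations are bounded and some $f^\circ\in\HH$ equals $y_i$ near each $x_i$. Indeed, then $\sigma=0$ and $f^\circ$ has zero loss for small $\eps$, so both estimators have norm at most $\|f^\circ\|$. This covers Sobolev kernels satisfying \eqref{eq:taylor}, with distinct data points.

\section{Special cases}\label{sec:cases}
This section gives the examples behind the second and third corrections. They satisfy the rank condition and are not used in the proofs of the theorems.

\subsection{A vanishing gradient}
\begin{prop}\label{prop:flat}
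There are a smooth kernel and two data points in $\R$ such that, for $\lambda=\eps^{5/4}$ and all small $\eps$, we have $\|\fadv-g_\lambda\|\ge\eps/2$.
\end{prop}
For this $\lambda$, the right side of \eqref{eq:adv} is $2C\eps^{5/4}$.

\subsection{Very small regularization}
Take $n=p=1$ and $(x_1,y_1)=(0,1)$. Let $\HH$ have the orthonormal basis $1+x^2$, $x$, $x^3+x^4$. Then $V$ is spanned by the first two functions, and $g_0=1+x^2$. If $u$ is uniform on $\{-1,0,1\}$, the only function with zero augmented loss is
\[
\hat f_0^{(aug)}=(1+x^2)+x-\eps^{-2}(x^3+x^4).
\]
Thus $\|P_V\hat f_0^{(aug)}-g_0\|=1$ for every $\eps$, and \eqref{eq:b} fails at $\lambda=0$. Changing the third basis function gives the exact threshold for both estimators.

\begin{prop}\label{prop:small}
Let $0\le\lambda(\eps)=o(\eps^4)$, and let $u$ be uniform on $[-1,1]$. For the data point $(0,1)$, there is a kernel with a Lipschitz derivative of $x\mapsto K_x$ such that both $f=\faug$ and $f=\fadv$ satisfy
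\[
\limsup_{\eps\to0}\frac{\|P_Vf-g_0\|}{\sqrt{\eps^2+\lambda/\eps^2}}=\infty .
\]
\end{prop}

\section{Conclusion}\label{sec:conclusion}
Near an interpolant, linearization changes either loss by $O(\eps^3)$. For a quadratic loss this changes the slope by $O(\eps^3)$. For a convex loss close to one of curvature $O(\eps^2)$, it changes the slope by $O(\sqrt{\eps^3\cdot\eps^2})$. Division by $\lambda$ gives the rates $\eps^3/\lambda$ and $\eps^{5/2}/\lambda$. We have not determined the best range of $\lambda$ in parts (b) when $\sigma>0$, a case that the rank condition excludes.

\section{Proof}\label{sec:proof}
Let $L$ be either perturbed loss. Let $\tL$ be obtained from it by replacing $f(x_i+\eps u)$ with $f(x_i)+\eps u\cdot\nabla f(x_i)$. Since $\E(r-v\cdot u)^2=r^2+v^TMv$ and $\max_{|u|\le1}|r-v\cdot u|=|r|+|v|$, we have
\[
\tL(f)=\rho(f)^2+\eps\kappa(f)+\eps^2\ip{f}{\Sigma f},
\]
where $\kappa=0$ for augmentation and $\kappa(f)=\frac2n\sum_i|y_i-f(x_i)|\,|\nabla f(x_i)|$ for adversarial training. Now $\sqrt L$ is a norm of the residual function $(i,u)\mapsto y_i-f(x_i+\eps u)$. The triangle inequality and \eqref{eq:taylor} therefore give
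\begin{equation}\label{eq:triangle}
\Big|\sqrt{L(f)}-\sqrt{\tL(f)}\Big|\le C\eps^2\|f\|\qquad\text{for all }f\in\HH.
\end{equation}
On a fixed bounded subset of $\HH$ we have $\sqrt{\tL(f)}\le\rho(f)+C\eps$, and so
\begin{equation}\label{eq:value}
|L(f)-\tL(f)|\le C\big(\eps^2\rho(f)+\eps^3\big).
\end{equation}

The first lemma says that an approximate solution of \eqref{eq:two} is close to $g_\lambda$.

\begin{lemma}\label{lem:linear}
We have $\|g_\lambda\|\le C$. For every $f\in\HH$ and $\lambda>0$,
\[
\|f-g_\lambda\|\le C\|Pf-\hat f_\lambda\|+\|w\|/\lambda,\qquad\text{where }w=Q(\eps^2\Sigma+\lambda)f .
\]
\end{lemma}
\begin{proof}
The operator $B=(Q\Sigma Q+\lambda/\eps^2)^{-1}Q\Sigma$ is bounded uniformly in $\eps$ and $\lambda$, because $Q\Sigma Q$ is positive definite on its finite-dimensional range. We have $g_\lambda=(I-B)\hat f_\lambda$ and $w=(\eps^2Q\Sigma Q+\lambda)(Qf+BPf)$. Hence
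\[
f-g_\lambda=(I-B)(Pf-\hat f_\lambda)+(\eps^2Q\Sigma Q+\lambda)^{-1}w.\qedhere
\]
\end{proof}

From now on, $f$ is the minimizer of $L+\lambda\|\cdot\|^2$, $\rho=\rho(f)$, and $w$ is as in Lemma~\ref{lem:linear}.

\begin{lemma}\label{lem:compare}
Let $\lambda\ge0$, $N=1+\|f\|$ and $\eta=\lambda+\eps^4+\sigma\eps^3$. Then $\lambda N\le C\eta$. If $M$ is invertible, then also $\eps^2\|P_Vf-g_0\|^2\le CN^2\eta$.
\end{lemma}
\begin{proof}
Since $\tL(g_0)=\eps^2\sigma^2$, minimality and \eqref{eq:triangle} give
\begin{equation}\label{eq:upper}
L(f)+\lambda\|f\|^2\le L(g_0)+\lambda\|g_0\|^2\le\eps^2\sigma^2+C\eta .
\end{equation}
Put $e=f-g_0$, so that $\rho^2=\ip{e}{Se}$. As $Q\Sigma g_0=0$, we have $|\ip{\Sigma g_0}{e}|\le C\|Pe\|\le C\rho$. Therefore
\begin{equation}\label{eq:lower}
\tL(f)-\eps^2\sigma^2\ \ge\ \rho^2-C\eps^2\rho+\eps^2\ip{e}{\Sigma e}\ \ge\ \eps^2\ip{e}{(S+\Sigma)e}-C\eps^4 .
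\end{equation}
By \eqref{eq:lower} and \eqref{eq:triangle}, $\sqrt{L(f)}\ge\eps\sigma-C\eps^2N$. The inequality $a^2\ge b^2+2b(a-b)$ with $b=\eps\sigma$ then gives $L(f)\ge\eps^2\sigma^2-C\sigma\eps^3N$. Inserting this in \eqref{eq:upper} yields $\lambda N^2\le C\eta N$, which is the first claim.

By \eqref{eq:upper} and $\eps^2\le\sqrt\eta$, we have $\eps^2\sqrt{L(f)}\le C\eta$. Hence
\[
\tL(f)\le\big(\sqrt{L(f)}+C\eps^2N\big)^2\le\eps^2\sigma^2+CN^2\eta .
\]
If $M$ is invertible, then $S+\Sigma$ has range $V$, so $\ip{e}{(S+\Sigma)e}\ge c\|P_Ve\|^2$. The second claim now follows from \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:aug}(b) and~\ref{thm:adv}(b)]
If $\lambda\ge\eps^4+\sigma\eps^3$, then $\eta\le2\lambda$ and so $N\le C$. If $\sigma=0$, then $\eta/\eps^2=\eps^2+\lambda/\eps^2$. In both cases the assertion is the second claim of Lemma~\ref{lem:compare}.
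\end{proof}

The lemma also gives $\|f\|\le C(1+\eps^3/\lambda)$. Since $\|g_\lambda\|\le C$, this proves both parts (a) when $\lambda\le\eps^3$. We may therefore assume $\lambda\ge\eps^3$. Then $\|f\|\le C$, and \eqref{eq:value} applies to $f$ and to every competitor below.

\begin{proof}[Proof of Theorem~\ref{thm:aug}(a)]
The difference $D=L-\tL$ is a quadratic polynomial on $\HH$, so $2\ip{\nabla D(f)}{h}=D(f+h)-D(f-h)$. Apply \eqref{eq:value} with unit vectors $h$, and note that $\rho(f\pm h)=\rho$ when $Ph=0$. This gives
\[
\|\nabla D(f)\|\le C\eps^2,\qquad\|Q\nabla D(f)\|\le C(\eps^2\rho+\eps^3).
\]
The stationarity equation for $f$ is
\[
(S+\lambda)(f-\hat f_\lambda)+\eps^2\Sigma f=-\tfrac12\nabla D(f).
\]
Applying $P$ gives $\|Pf-\hat f_\lambda\|\le C\eps^2$, and hence $\rho\le C(\lambda+\eps^2)$ by \eqref{eq:ridge}. Applying $Q$ then gives $\|w\|\le C(\eps^2\lambda+\eps^3)$. Lemma~\ref{lem:linear} completes the proof.
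\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}(a)]
Let $\lambda\le\eps$. Convexity gives $L(f+th)-L(f)\le t\,(L(f+h)-L(f))$ for $0<t\le1$. Comparing $f$ with $f+th$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:vi}
0\le L(f+h)-L(f)+2\lambda\ip{f}{h}\qquad\text{for all }h\in\HH .
\end{equation}

First take $h=\hat f_0-Pf$. Then $\|h\|\le C\rho$, and $f+h$ interpolates the data, so $\tL(f+h)\le\eps^2\ip{f}{\Sigma f}+C\eps^2\rho$. By \eqref{eq:vi} and \eqref{eq:value},
\begin{equation}\label{eq:test1}
\rho^2+\eps\kappa(f)\le C(\lambda+\eps^2)\rho+C\eps^3 .
\end{equation}

Next, if $w\ne0$, take $h=-\sqrt\eps\,w/\|w\|$. Since $Ph=0$, the fitted values do not change, and $\kappa$ changes by at most $C\rho\sqrt\eps$. Also $\eps^2\ip{h}{\Sigma h}\le C\eps^3$. By \eqref{eq:vi} and \eqref{eq:value},
\[
0\le2\ip{w}{h}+C(\eps^{3/2}\rho+\eps^3),\qquad\text{that is,}\qquad\|w\|\le C(\eps\rho+\eps^{5/2}).
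\]
By \eqref{eq:ridge}, $\|Pf-\hat f_\lambda\|\le C(\lambda+\rho)$. As $\rho\le\eps\rho/\lambda$, Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:test2}
\|f-g_\lambda\|\le C\Big(\lambda+\frac{\eps\rho+\eps^{5/2}}{\lambda}\Big).
\end{equation}

Now \eqref{eq:test1} implies $\rho\le C(\lambda+\eps^{3/2})$. Thus \eqref{eq:test2} gives \eqref{eq:adv} when $\lambda\le\eps^{3/2}$, and $\|f-g_\lambda\|\le C\eps$ when $\lambda>\eps^{3/2}$. In the latter case, \eqref{eq:g} and \eqref{eq:ridge} show that
\[
\|f-\hat f_0\|\le C(\eps+\eps^2/\lambda+\lambda)\le C\sqrt\eps .
\]
If no $\nabla\hat f_0(x_i)$ vanishes, then for small $\eps$ all $|\nabla f(x_i)|$ are bounded below, and $\kappa(f)\ge\gamma\rho$ with a constant $\gamma>0$. For $\lambda\le c\eps$, with $c$ and $\eps_0$ small enough, the term $\eps\kappa(f)$ in \eqref{eq:test1} absorbs $C(\lambda+\eps^2)\rho$. Hence $\rho\le C\eps^{3/2}$, and \eqref{eq:test2} again gives \eqref{eq:adv}.
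\end{proof}

This completes the proofs of both theorems.

\begin{remark}[Uncentered noise]
When $\sigma=0$, Theorem~\ref{thm:aug}(b) does not need $\E u=0$, provided that the covariance of $u$ is invertible. In that case $\tL(g_0)=0$, and \eqref{eq:lower} is replaced by
$\tL(f)=\frac1n\sum_i\E(e(x_i)+\eps u\cdot\nabla e(x_i))^2\ge c\eps^2\|P_Ve\|^2$.
The rest of the proof of Lemma~\ref{lem:compare} is unchanged.
\end{remark}

It remains to verify the examples of Section~\ref{sec:cases}.

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $x_1\ne x_2$ and $y_1=y_2=1$. Choose four smooth functions, affine near $x_1$ and near $x_2$, whose linear combination with coefficients $(a,b,s,t)$ has values $a,b$ and slopes $s,\ b+s+t$ at $x_1,x_2$. Let them be an orthonormal basis of $\HH$. The rank condition holds, and for small $\eps$ the adversarial objective equals
\[
\tfrac12\big(|1-a|+\eps|s|\big)^2+\tfrac12\big(|1-b|+\eps|b+s+t|\big)^2+\lambda(a^2+b^2+s^2+t^2).
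\]
By \eqref{eq:two}, the coefficients of $g_\lambda$ satisfy $a=b=1/(1+2\lambda)$ and
\[
\eps^2(b+2s+t)+2\lambda s=0,\qquad\eps^2(b+s+t)+2\lambda t=0 .
\]
For $\lambda=\eps^{5/4}$ this gives $s\sim-\eps^{3/4}/2$ and $s-t=-\eps^2s/(2\lambda)=O(\eps^{3/2})$.

Now let $(a,b,s,t)$ be the coefficients of $\fadv$. They are within $O(\eps)$ of those of $g_\lambda$ by Theorem~\ref{thm:adv}(a). So $a\to1$, and for small $\eps$ we have $s<0$ and $\eps|s|<2\lambda$. The left derivative of the objective in $a$ at $a=1$ is $2\lambda-\eps|s|>0$, so $a<1$. Differentiating in the directions $(1,0,0,0)$ and $(0,0,1,-1)$ gives
\[
1-a-\eps s=2\lambda a,\qquad\eps(1-a-\eps s)=2\lambda(s-t).
\]
Thus $s-t=\eps a\sim\eps$, and $\|\fadv-g_\lambda\|\ge(1-o(1))\eps/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
For $k\ge2$, choose $\eps_k\in(0,1)$ with $\lambda(\eps_k)\le\eps_k^4/k^8$ and $\eps_{k+1}<\eps_k/(4k^2)$. Let $0\le\chi_k\le1$ be smooth cutoffs that equal $1$ on $J_k=\{\eps_k/k^2\le|x|\le\eps_k\}$, are supported in $\{\eps_k/(2k^2)\le|x|\le2\eps_k\}$, and satisfy $|\chi_k^{(j)}(x)|\le C|x|^{-j}$ for $j=1,2$. Their supports are disjoint. The function
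\[
\psi(x)=\sum_{k\ge2}k^{-3}(k\eps_kx+x^2)\chi_k(x)
\]
satisfies $|\psi(x)|\le3x^2$ and has a Lipschitz derivative. Let $\HH$ have the orthonormal basis $1+x^2$, $x$, $\psi$. Again $V$ is spanned by the first two functions, the rank condition holds, and $g_0=1+x^2$.

Let $\eps=\eps_k$. The competitor $1+x^2+k\eps x-k^3\psi$ equals $1$ on $J_k$, is within $5\eps^2/k$ of $1$ for $|x|\le\eps/k^2$, and has squared norm at most $3k^6$. So either estimator $f$ satisfies $L(f)\le28\eps^4/k^2$. Write $f=a(1+x^2)+bx-tk^3\psi$. For $1/2\le u\le1$,
\[
f(\eps u)-1=(a-1)+\eps(b-tk\eps)u+\eps^2(a-t)u^2 .
\]
All norms on quadratic polynomials are equivalent, so each of these three coefficients is $O(\eps^2/k)$. It follows that $t=1+O(1/k)$ and $b=k\eps+O(\eps)$. Hence $\|P_Vf-g_0\|\ge|b|\ge(k-C)\eps$, whereas $\sqrt{\eps^2+\lambda/\eps^2}\le2\eps$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{An} G. An, \emph{The effects of adding noise during backpropagation training on a generalization performance}, Neural Computation, 8 (1996), pp.~643--674.
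\bibitem{AW} H. Attouch and R. J.-B. Wets, \emph{Quantitative stability of variational systems: I. The epigraphical distance}, Trans. Amer. Math. Soc., 328 (1991), pp.~695--730.
\bibitem{BCLP} G. Beer, M. J. C\'anovas, M. A. L\'opez, and J. Parra, \emph{A uniform approach to H\"older calmness of subdifferentials}, J. Convex Anal., 27 (2020), pp.~165--178.
\bibitem{Bishop} C. M. Bishop, \emph{Training with noise is equivalent to Tikhonov regularization}, Neural Computation, 7 (1995), pp.~108--116.
\bibitem{Hou} Y. Hou, \emph{Adversarial robustness of NTK neural networks}, arXiv:2604.25965, 2026.
\bibitem{JSH} A. Javanmard, M. Soltanolkotabi, and H. Hassani, \emph{Precise tradeoffs in adversarial training for linear regression}, in Conference on Learning Theory, 2020.
\bibitem{PY} J. Peng and Y. Yang, \emph{On damage of interpolation to adversarial robustness in regression}, arXiv:2601.16070, 2026.
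\bibitem{RVZSB} A. H. Ribeiro, D. V\"avinggren, D. Zachariah, T. B. Sch\"on, and F. Bach, \emph{Kernel learning with adversarial features: Numerical efficiency and adaptive regularization}, in NeurIPS, 2025, arXiv:2510.20883.
\bibitem{RZBS} A. H. Ribeiro, D. Zachariah, F. Bach, and T. B. Sch\"on, \emph{Regularization properties of adversarially-trained linear regression}, in NeurIPS, 2023, arXiv:2310.10807.
\bibitem{ZL} T. Zhang and K. Li, \emph{Understanding overfitting in adversarial training via kernel regression}, arXiv:2304.06326, 2023.
\end{thebibliography}

\end{document}
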